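\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\Cr}{C_{\mathrm r}}
\newcommand{\CF}{C_{\mathrm F}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Secure random number extraction via incoherent strategies against bounded quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayashi and Zhu showed that incoherent strategies extract secure random numbers at the rate of the relative entropy of coherence when the eavesdropper keeps the whole environment. We determine the optimal rate for every size of her quantum memory. The source consists of $n$ independent copies of a finite-dimensional state. The eavesdropper processes its purification collectively, and stores unlimited classical data and $nQ$ qubits before the hash function is announced. The optimal rate is the least average relative entropy of coherence among decompositions of a single copy with average entropy at most $Q$. The leakage tends exponentially to zero below this rate and to one above it. At $Q=0$ the rate is the coherence of formation, which answers their question about collective measurements. We also find the least memory that gives the eavesdropper her full power, and a closed formula for qubits. For coherent states of full rank we obtain the exact second-order term in trace distance at every $Q$.
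\end{abstract}

\maketitle

The output of a quantum random number generator is useful for cryptography only if an eavesdropper (Eve) cannot predict it. Suppose that the user (Alice) holds many copies of a state $\rho$ and that Eve holds their purification. Hayashi and Zhu \cite{HZ} considered strategies of Alice that create no coherence, and proved that the best secure rate is the relative entropy of coherence $\Cr(\rho)$. Their theorem has since been refined. One-shot bounds were given in \cite{ZLYCW,HFW}, and the second-order term in purified distance in \cite{HFW}. For the hashing step in trace distance, the second-order term \cite{SGC,RT} and the exponents of universal hashing \cite{Dupuis,RC,CGLQ} have also been analyzed sharply.

In all these results Eve preserves her entire quantum system until she learns the hash function. Hayashi and Zhu also treated an Eve who applies the same measurement to each copy beforehand. The rate then rises to the coherence of formation $\CF(\rho)$, in accordance with the entropic analysis of \cite{YZCM,YZGM}. They left open whether this rate survives a collective measurement \cite[Appendix C]{HZ}. Between these two extremes lies an Eve who can store $Q$ qubits per copy, as in the bounded-storage setting \cite{KMR,DFRSS}. The usual treatment subtracts one bit for each stored qubit \cite{Renner}. Even with a positive answer to the open question, it certifies only the rate $\max\{\Cr(\rho),\CF(\rho)-Q\}$.

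In this paper we find the exact rate for every state and every $Q$, under arbitrary collective attacks. The two rates of \cite{HZ} are the end points of one convex curve, which has a single-letter formula. We then determine where the curve reaches $\Cr(\rho)$, and compute the second-order term along the whole curve for coherent states of full rank. The relation with earlier work, including the origin of our tools, is discussed in Appendix~\ref{A:rel}.

All systems are finite dimensional, and logarithms have base 2. A state is incoherent if it is diagonal in the computational basis $\{|x\>\}$, and coherent otherwise. A channel is incoherence-preserving if it maps the set of incoherent states into the set of incoherent states \cite{Aberg,BCP}. We write $\sigma^\dg$ for the diagonal part of $\sigma$, $S$ for the von Neumann entropy, and $\Cr(\sigma)=S(\sigma^\dg)-S(\sigma)$. An ensemble of $\rho$ is a finite family $\{p_j,\rho_j\}$ of positive weights and states with $\sum_jp_j\rho_j=\rho$. The least average of $\Cr$ over ensembles of pure states is $\CF(\rho)$. For a fixed state $\rho$ on the $d$-dimensional system $\cH_A$ and for $Q\ge0$, we define
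\begin{equation}\label{eq:C}
C(Q):=\min_{\{p_j,\rho_j\}}\Big\{\sum_jp_j\Cr(\rho_j)\ \Big|\ \sum_jp_j\rho_j=\rho,\ \ \sum_jp_jS(\rho_j)\le Q\Big\}.
\end{equation}
By Carath\'eodory's theorem and compactness, the minimum is attained with at most $d^2+2$ members. The function $C$ is convex and nonincreasing, and $C(0)=\CF(\rho)$. Since $\Cr$ is convex, $C(Q)\ge\Cr(\rho)$, with equality for $Q\ge S(\rho)$. Concavity of the entropy gives $S(\rho_j^\dg)\ge\CF(\rho_j)$, and hence $C(Q)\ge C(0)-Q$. So $C$ is Lipschitz with constant 1.

We now formulate the problem. Alice holds $\rho^{\otimes n}$, and Eve holds a purification. A \emph{$q$-qubit attack} is any channel from Eve's system to a finite classical register $Y$ of arbitrary size and a quantum memory $M$ of dimension at most $2^q$. An \emph{incoherent strategy} with $K$ outputs is a random pair $(\Lambda,F)$. Alice applies the incoherence-preserving channel $\Lambda$, measures its output in the computational basis, and applies the function $F$ to obtain $L\in\{1,\dots,K\}$. The pair is drawn independently of the attack and is announced after it. As in \cite{HZ}, the environment $E'$ of $\Lambda$ is given to Eve, and we do not count it against her memory. For incoherent unitaries with ancillas, $E'$ is trivial. The \emph{leakage} of a strategy is
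\begin{equation}
\sup_{q\text{-qubit attacks}}\ \E_{\Lambda,F}\,\frac12\big\|\rho_{LYME'}-\tau_K\otimes\rho_{YME'}\big\|_1,
\end{equation}
where $\tau_K$ is the completely mixed state. Let $\varepsilon_n(K,q)$ be the infimum of the leakage over all incoherent strategies, and put
\begin{equation}
\ell_n^\epsilon(Q):=\sup\{\log K\mid\varepsilon_n(K,\lfloor nQ\rfloor)\le\epsilon\}.
\end{equation}
A strategy is \emph{plain} if $\Lambda$ is the identity and $F$ is universal 2, that is, $\PP\{F(x)=F(x')\}\le1/K$ for $x\ne x'$. Let $\varepsilon_n^*(K,q)$ be the supremum of the leakage over plain strategies, so that $\varepsilon_n\le\varepsilon_n^*$.

\begin{theorem}\label{T:rate}
For every state $\rho$, every $Q\ge0$ and every $\epsilon\in(0,1)$,
\begin{equation}
\ell_n^\epsilon(Q)=nC(Q)+O(\sqrt n).
\end{equation}
If $\log K_n\le nR$ with $R<C(Q)$, then $\varepsilon_n^*(K_n,\lfloor nQ\rfloor)\to0$ exponentially. If $\log K_n\ge nR$ with $R>C(Q)$, then $\varepsilon_n(K_n,\lfloor nQ\rfloor)\to1$ exponentially.
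\end{theorem}

For $Q>\log d$ the memory bound is void, and we recover the rate $\Cr(\rho)$ of \cite[Theorem 2]{HZ}. The case $Q=0$ extends \cite[Theorem 3]{HZ} to collective measurements.

The proof rests on two finite-length bounds. To state them, take a state with spectral decomposition $\sigma=\sum_k\pi_k|e_k\>\<e_k|$. Draw $(k,x)$ with probability $\pi_k|\<x|e_k\>|^2$, as in \cite{NS}, and set
\begin{equation}\label{eq:uvw}
u:=-\log\pi_k,\qquad v:=-\log\<x|\sigma|x\>,\qquad w:=v-u.
\end{equation}
Then $\E u=S(\sigma)$ and $\E w=\Cr(\sigma)$. For an ensemble, we first draw a member and then define $u,v,w$ from that member. For a product ensemble, these variables are sums of independent terms. On a single copy we have $u,v\ge0$, $\E2^u\le d$ and $\E2^v\le d$, so each moment is bounded in terms of $d$ alone.

\begin{lemma}\label{L:sec}
There is a constant $\kappa$, depending only on $\rho$ and $Q$, such that for all $n$, $K$, $q\le nQ$, $h\in\mathbb R$ and $s\in(0,1/3]$,
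\begin{equation}
\varepsilon_n^*(K,q)\le2^{1+s(h-nC(Q))+\kappa ns^2}+\sqrt{2K2^{-h}}.
\end{equation}
\end{lemma}

\begin{lemma}\label{L:att}
For every ensemble of $\rho^{\otimes n}$, every integer $q\ge0$ and every $\gamma>0$,
\begin{equation}
\varepsilon_n(K,q)\ge\PP\{u\le q,\ w\le\log K-\gamma\}-(q+5)2^{-\gamma/5}.
\end{equation}
\end{lemma}

These lemmas are proved in Appendices~\ref{A:sec} and \ref{A:att}. The difficulty in Lemma~\ref{L:sec} is that a collective attack leaves states with no product structure. We bound the leakage from each such state by the expectation of one tensor power operator on Alice's side. The average of this expectation is the same for all attacks.

\begin{proof}[Proof of Theorem~\ref{T:rate}]
Write $C=C(Q)$. For $R<C$, Lemma~\ref{L:sec} with $h=n(R+C)/2$ and a small fixed $s$ gives exponential decay. If $\log K\le nC-2a\sqrt n$, the choice $h=nC-a\sqrt n$, $s=n^{-1/2}$ gives $\varepsilon_n^*\le2^{1-a+\kappa}+o(1)$. A large constant $a$ thus yields $\ell_n^\epsilon(Q)\ge nC-O(\sqrt n)$.

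For the converse, let $t>0$ and $\log K\ge n(C+3t)$. Apply Lemma~\ref{L:att} with $q=\lfloor nQ\rfloor$ and $\gamma=nt$ to the $n$-fold product of an optimal ensemble for $Q'=\max\{Q-t,0\}$. Here $\E w=nC(Q')\le n(C+t)$, and either $u=0$ or $\E u\le n(Q-t)$. So the event in Lemma~\ref{L:att} holds unless $u$ or $w$ exceeds its mean by at least $nt-1$. For fixed $t$, this has exponentially small probability by Hoeffding's inequality. For $t=a/\sqrt n$, it has probability $O(a^{-2})$ by Chebyshev's inequality. A large constant $a$ yields $\ell_n^\epsilon(Q)\le nC+O(\sqrt n)$.
\end{proof}

Next, we ask how much memory Eve needs to bring the rate down to $\Cr(\rho)$. Omit the indices $x$ with $\<x|\rho|x\>=0$, and join $x$ and $x'$ when $\<x|\rho|x'\>\ne0$. The connected components of this graph give the finest block decomposition $\rho=\bigoplus_bt_b\rho^{(b)}$, with normalized blocks $\rho^{(b)}$. We call $\{t_b,\rho^{(b)}\}$ the block ensemble and define
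\begin{equation}
Q_*:=\sum_bt_bS(\rho^{(b)}).
\end{equation}

\begin{theorem}\label{T:thr}
For every state $\rho$, the equality $C(Q)=\Cr(\rho)$ holds iff $Q\ge Q_*$.
\end{theorem}

\begin{proof}
On mixtures of the blocks $\rho^{(b)}$, the function $\Cr$ is affine in the weights. So the block ensemble gives equality for $Q\ge Q_*$. Conversely, any ensemble of $\rho$ satisfies
\[
\sum_jp_j\Cr(\rho_j)-\Cr(\rho)=\sum_jp_j\big[S(\rho_j\|\rho)-S(\rho_j^\dg\|\rho^\dg)\big],
\]
where $S(\cdot\|\cdot)$ is the relative entropy. If the left side vanishes, each $\rho_j$ saturates the data processing inequality. By Petz's theorem \cite{Petz,HJPW}, the recovery map of $\rho$ then restores $\rho_j$ from $\rho_j^\dg$. This means that $\rho_j=\sqrt\rho\,D\sqrt\rho$ with $D=\rho_j^\dg(\rho^\dg)^{-1}$. The diagonal entries of this identity read
\[
\sum_{x'}|\<x|\sqrt\rho|x'\>|^2(D_{x'x'}-D_{xx})=0 .
\]
The operators $\sqrt\rho$ and $\rho$ commute with the same diagonal projectors, so their graphs have the same components. Starting from an index that maximizes $D_{xx}$ in a component, we find that $D$ is constant on that component. Hence each $\rho_j$ is a mixture of blocks, and concavity of the entropy gives $\sum_jp_jS(\rho_j)\ge Q_*$.
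\end{proof}

At $Q=0$ this is the known condition for $\CF=\Cr$ \cite{WY,HZ}. If $\rho$ has a single block, then $Q_*=S(\rho)$. In that case Alice gains a positive rate as soon as Eve's memory falls below the compression rate of the purification.

We turn to the coefficient of $\sqrt n$. Fix an optimal ensemble in \eqref{eq:C}, taking the block ensemble if $Q\ge Q_*$. Let $(G_u,G_w)$ be a centered Gaussian pair with the covariance matrix of $(u,w)$ in this ensemble, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{T:second}
Let $\rho$ be coherent, $Q\ge0$ and $\epsilon\in(0,1)$. Assume that $\rho$ has full rank or that $Q>Q_*$. Then
\begin{equation}
\ell_n^\epsilon(Q)=nC(Q)+r_\epsilon\sqrt n+o(\sqrt n),
\end{equation}
and plain strategies attain this expansion. The coefficient $r_\epsilon$ is as follows.
\begin{enumerate}
\item If $Q\ne Q_*$, then $C$ is differentiable at $Q$ (from the right if $Q=0$), and
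\begin{equation}
r_\epsilon=\sqrt{V(Q)}\,\Phi^{-1}(\epsilon),\qquad V(Q):=\Var\big(w-C'(Q)u\big).
\end{equation}
The value $V(Q)$ does not depend on the choice of the ensemble.
\item If $Q=Q_*$, then $r_\epsilon$ is the $\epsilon$-quantile of $G_w+\mu_*\max\{G_u,0\}$, where $-\mu_*$ is the left derivative of $C$ at $Q_*$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{A:second}. For $Q>Q_*$, the number $V(Q)$ is the relative entropy variance of $\rho$ and $\rho^\dg$, in agreement with \cite{HFW,SGC,RT}. For $0<Q\le Q_*$, the memory that Eve needs fluctuates around the memory that she has. In our attack she measures this fluctuation and compensates for it on a small fraction of the copies. This is the origin of the terms containing $u$.

For qubits the optimization can be solved, as shown in Appendix~\ref{A:qubit}. Let $h_2$ be the binary entropy.

\begin{corollary}\label{C:qubit}
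Let $\rho$ be a mixed qubit state with $c:=2|\<0|\rho|1\>|>0$, and let $0\le Q\le S(\rho)$. Define $r\in[c,1]$ by $h_2(\frac{1+r}2)=Q$, and put $\zeta:=\sqrt{r^2-c^2}$. Then
\begin{equation}
C(Q)=h_2\Big(\frac{1+\zeta}2\Big)-Q .
\end{equation}
For $0<Q<S(\rho)$ we also have $V(Q)=\frac{c^2(1-c^2)}{4\zeta^2}\big(\log\frac{1+\zeta}{1-\zeta}\big)^2$.
\end{corollary}

For example, the state with Bloch vector $(1/2,0,0)$ has $\Cr\approx0.189$ and $\CF\approx0.355$. At $Q=h_2(0.95)\approx0.286$ the optimal rate is about $0.26$, whereas $\max\{\Cr,\CF-Q\}\approx0.189$.

{\it Conclusion:\quad}
We determined the secure extraction rate of incoherent strategies for independent copies of any finite-dimensional state, as a function of Eve's quantum memory. For coherent states of full rank we also determined the second-order term. A measurement followed by universal 2 hashing is optimal in both respects. A bound on Eve's memory therefore allows a longer output with no change to the device, provided that she does not know the hash function when she fills her memory. We have not determined the exact exponents, or the second-order term for singular states with $Q\le Q_*$.

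\appendix

\section{Hashing a state close to a vector of large min-entropy}\label{A:hash}

We expand vectors on Alice's system and $M$ as $g=\sum_x|x\>|g_x\>$. Call $g$ \emph{$h$-hidden} if there is a state $\omega>0$ on $M$ with $\<g_x|\omega^{-1}|g_x\>\le2^{-h}$ for all $x$. Equivalently, $|g_x\>\<g_x|\le2^{-h}\omega$ for all $x$. The sum of two $h$-hidden vectors is $(h-2)$-hidden, because $|g_x+g_x'\>\<g_x+g'_x|\le2|g_x\>\<g_x|+2|g'_x\>\<g'_x|$. We need the following form of the leftover hashing lemma.

\begin{lemma}\label{L:hash}
Let a plain strategy act on a unit vector $\psi$, and let $g$ be $h$-hidden. Then
\begin{equation}
\E_F\frac12\|\rho_{LM}-\tau_K\otimes\rho_M\|_1\le\|\psi-g\|^2+\sqrt{2K2^{-h}}.
\end{equation}
\end{lemma}

\begin{proof}
Put $b=\psi-g$. We may assume $\|b\|\le1$. With $c_l(x)=1\{F(x)=l\}-1/K$, the trace norm equals $\sum_l\big\|\sum_xc_l(x)|\psi_x\>\<\psi_x|\big\|_1$. The operator $|\psi_x\>\<\psi_x|-|b_x\>\<b_x|$ is the Hermitian part of $O_x\omega^{1/2}$, where $O_x=|\psi_x+b_x\>\<g_x|\omega^{-1/2}$. The terms $|b_x\>\<b_x|$ contribute at most $2\|b\|^2$. By the Cauchy--Schwarz and Jensen inequalities, the expected contribution of the remaining terms is at most
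\[
\E_F\sum_l\Big\|\sum_xc_l(x)O_x\Big\|_2\le\Big(K\sum_{x,x'}\Gamma_{xx'}\tr O_x^\dagger O_{x'}\Big)^{1/2},
\]
where $\Gamma_{xx'}=\E_F\sum_lc_l(x)c_l(x')=\PP\{F(x)=F(x')\}-1/K$.

The matrix $\Gamma$ is positive semidefinite, its diagonal entries are at most 1, and its other entries are nonpositive. For a complex vector $a$ with entrywise modulus $|a|$, this gives $a^\dagger\Gamma a\le a^\dagger\Gamma a+|a|^\dagger\Gamma|a|\le2\|a\|^2$. Thus $\Gamma\le2I$. Since $\sum_x\|O_x\|_2^2\le2^{-h}\|\psi+b\|^2\le4\cdot2^{-h}$, the displayed quantity is at most $2\sqrt{2K2^{-h}}$.
\end{proof}

\section{Supporting operators of the function $C$}\label{A:dual}

Call $\mu\in[0,1]$ a \emph{slope} at $Q$ if $C(Q')+\mu Q'\ge C(Q)+\mu Q$ for all $Q'\ge0$. A slope exists because $C$ is convex, nonincreasing and 1-Lipschitz. Fix one, and put
\[
\lambda:=1-\mu,\qquad z:=w+\mu u=v-\lambda u,\qquad f(\sigma):=\E z=S(\sigma^\dg)-\lambda S(\sigma).
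\]
Let $\cV$ be the support of $\rho$. The least average of $f$ over the ensembles of a state is a convex function on the states supported on $\cV$. Its value at $\rho$ is $\min_{Q'}[C(Q')+\mu Q']=C(Q)+\mu Q$. Since $\rho$ is a relative interior point, the function has a supporting hyperplane there. Hence there is a Hermitian operator $W$ on $\cV$ such that
\begin{equation}\label{eq:W}
\Delta(\sigma):=f(\sigma)-\tr\sigma W\ge0\ \text{ for all states $\sigma$ on $\cV$},\qquad\tr\rho W=C(Q)+\mu Q.
\end{equation}
The average of $\Delta$ over an optimal ensemble in \eqref{eq:C} is at most zero. So $\Delta$ vanishes on all its members.

Define
\[
T(\sigma):=-(\log\sigma^\dg)\sqrt\sigma+\lambda\sqrt\sigma\log\sigma,
\]
with logarithms taken on the supports. This matrix is continuous in $\sigma$, because row $x$ of the first term has norm $\sqrt{\sigma_{xx}}\,|\log\sigma_{xx}|$. Its entries are
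\begin{equation}\label{eq:T}
\<x|T(\sigma)|e_k\>=z\,\sqrt{\pi_k}\<x|e_k\>,\qquad\text{so that}\qquad\|T(\sigma)\|_2^2=\E z^2 .
\end{equation}

\begin{lemma}\label{L:stat}
Suppose that $\rho$ has full rank and $\Delta(\sigma)=0$. Then $W\sqrt\sigma=T(\sigma)$. In particular, $z$ has the same mean and variance as the observable $W$ in the state $\sigma$.
\end{lemma}

\begin{proof}
The function $\varphi(t)=-t^2\log t^2$ is even and continuously differentiable on $\mathbb R$. For a $d\times d$ matrix $\Psi$ with rows $\Psi_x$ and $\|\Psi\|_2=1$,
\[
\Delta(\Psi\Psi^\dagger)=\sum_x\varphi(\|\Psi_x\|)-\frac\lambda2\tr\varphi\begin{pmatrix}0&\Psi\\\Psi^\dagger&0\end{pmatrix}-\tr\Psi^\dagger W\Psi .
\]
The right side is differentiable in $\Psi$, also at singular matrices. Its gradient at $\Psi=\sqrt\sigma$ is $2[T(\sigma)-W\sqrt\sigma-\mu(\log e)\sqrt\sigma]$. As $\cV=\cH_A$, the matrix $\sqrt\sigma$ is a minimizer on the whole unit sphere. So $T(\sigma)-W\sqrt\sigma$ is a multiple of $\sqrt\sigma$. Its inner product with $\sqrt\sigma$ is $\Delta(\sigma)=0$, and therefore it vanishes.
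\end{proof}

\begin{lemma}\label{L:diff}
If $\rho$ has full rank, then $C$ is differentiable on $(0,Q_*)$.
\end{lemma}

\begin{proof}
Otherwise some $Q\in(0,Q_*)$ has two distinct slopes $\mu,\mu'\in(0,1)$, with operators $W,W'$. Let $\{p_j,\rho_j\}$ be optimal, and let $P_j$ project onto the support of $\rho_j$. If this support were smaller than that of $\rho_j^\dg$, the entropy of $(1-t)\rho_j+t\rho_j^\dg$ would have derivative $+\infty$ at $t=0$. The diagonal part is constant in $t$ and $\lambda>0$, so $\Delta$ would become negative. Thus $P_j$ is diagonal.

Put $H=(W-W')/(\mu'-\mu)$. Subtracting the two identities of Lemma~\ref{L:stat} gives $HP_j=P_j\log\rho_j$. Hence $H$ commutes with $P_j$, and $\rho_j=P_j2^H$. It follows that $\rho=D2^H$ with $D=\sum_jp_jP_j$, so $\rho$ commutes with every $P_j$. Each $P_j$ is therefore a sum of block projectors, and $\rho_j=P_jD^{-1}\rho$ is a mixture of blocks. This gives $C(Q)=\Cr(\rho)$, contrary to Theorem~\ref{T:thr}.
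\end{proof}

\section{Proof of Lemma~\ref{L:sec}}\label{A:sec}

We keep the notation of Appendix~\ref{A:dual}. For $s\in(0,1/3]$, put $\alpha=1/(1-s)$ and $p=1/(\lambda s)\in[3,\infty]$. We write $\|X\|_t=(\tr|X|^t)^{1/t}$, also for $t<1$. A positive definite operator $B$ on $\cV$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\sqrt\sigma\,\delta^s\sqrt\sigma\|_{1/(1+\lambda s)}\le\tr\sigma B
\end{equation}
for every $\sigma\ge0$ supported on $\cV$ and every incoherent state $\delta$ on $\cH_A$. The same definition applies to $n$ copies. We construct an admissible operator, show that its tensor powers are admissible, and then use them to find hidden vectors.

\begin{lemma}\label{L:one}
There are numbers $0\le\beta(s)=O(s^2)$ such that $B=2^{\beta(s)-sW}$ is admissible. If $\rho$ has full rank, then $\beta(s)=o(s^2)$ as $s\to0$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to consider states $\sigma$. Apply H\"older's inequality to the product of $\delta^{s/2}\sigma^{(1-\lambda s)/2}$ and $\sigma^{\lambda s/2}$, and then to the sum over $x$. This gives the first two inequalities in
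\[
\|\sqrt\sigma\,\delta^s\sqrt\sigma\|_{1/(1+\lambda s)}\le\tr\delta^s\sigma^{1-\lambda s}\le\Big(\sum_x\<x|\sigma^{1-\lambda s}|x\>^\alpha\Big)^{1/\alpha}\le\big(\E2^{-\alpha sz}\big)^{1/\alpha}.
\]
The last one follows from $\<x|\sigma^{1-\lambda s}|x\>=\sigma_{xx}\E[2^{\lambda su}|x]$, Jensen's inequality and $\alpha-1=\alpha s$.

Since $\E2^{|z|}\le2d$ and $\alpha s\le1/2$, Taylor's formula gives, uniformly in $\sigma$,
\begin{equation}\label{eq:taylor}
\frac1\alpha\log\E2^{-\alpha sz}-\log\tr\sigma2^{-sW}=-s\Delta(\sigma)+\frac{\ln2}2s^2\big(\Var z-\Var_\sigma W\big)+O(s^3).
\end{equation}
Let $\beta(s)$ be the positive part of the supremum of the left side over states on $\cV$. Then $B$ is admissible, and $\beta(s)=O(s^2)$ because $\Delta\ge0$.

Now let $\rho$ have full rank, and fix $\eta>0$. By \eqref{eq:T}, the states with $\Var z-\Var_\sigma W\ge\eta$ form a compact set. By Lemma~\ref{L:stat}, $\Delta$ is bounded away from zero on this set, so \eqref{eq:taylor} is negative there for small $s$. Elsewhere \eqref{eq:taylor} is at most $\eta s^2+O(s^3)$. As $\eta$ is arbitrary, $\beta(s)=o(s^2)$.
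\end{proof}

\begin{lemma}\label{L:tensor}
If $B$ is admissible, then so is $B^{\otimes n}$.
\end{lemma}

\begin{proof}
Extend $B^{-1/2}$ by zero outside $\cV$. We first show that admissibility is equivalent to
\begin{equation}\label{eq:norm}
\|B^{-1/2}\delta^sB^{-1/2}\|_p\le1\quad\text{for all incoherent states }\delta.
\end{equation}
Put $H=B^{-1/2}\delta^sB^{-1/2}$ and $\xi=B^{1/2}\sigma B^{1/2}$. The operators $\sigma\delta^s$ and $\xi H$ have the same nonzero eigenvalues. So \eqref{eq:adm} reads $\|\sqrt\xi H\sqrt\xi\|_{1/(1+1/p)}\le\tr\xi$. By H\"older's inequality the left side is at most $\|H\|_p\tr\xi$. Equality holds for $\xi=H^p$, or for a top eigenprojector of $H$ on $\cV$ when $p=\infty$. This proves the equivalence, for any number of copies.

We prove \eqref{eq:norm} for $B^{\otimes n}$ by induction, following the argument of King \cite{King}. Write $\delta=\sum_x\<x|\bar\delta|x\>\,|x\>\<x|\otimes\delta_x$, where $\bar\delta$ is the marginal on the first copy. Put
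\[
J=B^{-1/2}\bar\delta^{s/2},\qquad H_x=(B^{-1/2})^{\otimes(n-1)}\delta_x^s(B^{-1/2})^{\otimes(n-1)},\qquad\hat H=\sum_x|x\>\<x|\otimes H_x .
\]
The operator to be bounded is $(J\otimes I)\hat H(J^\dagger\otimes I)$, and we know that $\|H_x\|_p\le1$ and $\|JJ^\dagger\|_p\le1$. The case $p=\infty$ is immediate. For $1\le p<\infty$, the Lieb--Thirring inequality \cite{LT} states that $\tr(XZX^\dagger)^p\le\tr[(X^\dagger X)^pZ^p]$ for $Z\ge0$. Hence
\[
\tr\big[(J\otimes I)\hat H(J^\dagger\otimes I)\big]^p\le\sum_x\<x|(J^\dagger J)^p|x\>\tr H_x^p\le\tr(JJ^\dagger)^p\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:smooth}
Let $B$ be admissible, $\dim\cH_M\le2^q$, and $\psi\in\cV^{\otimes n}\otimes\cH_M$ with $\|\psi\|\le1$. For every real $h$ there is an $h$-hidden vector $g$ such that
\begin{equation}
\|\psi-g\|^2\le2^{1+s(h+\mu q)}\<\psi|B^{\otimes n}\otimes I|\psi\>.
\end{equation}
\end{lemma}

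\begin{proof}
Assume $\psi\ne0$, and put $\sigma=\tr_M|\psi\>\<\psi|$. For an incoherent state $\delta$, the operator $X_\delta=\sum_x\delta_{xx}^s|\psi_x\>\<\psi_x|$ on $M$ has the same nonzero eigenvalues as $\sqrt\sigma\,\delta^s\sqrt\sigma$. Letting the state $\omega>0$ approach a multiple of $X_\delta^{1/(1+s)}$, we obtain
\[
\inf_\omega\tr X_\delta\omega^{-s}\le\|X_\delta\|_{1/(1+s)}\le2^{s\mu q}\|X_\delta\|_{1/(1+\lambda s)}\le2^{s\mu q}\tr\sigma B^{\otimes n}.
\]
The second step uses that $X_\delta$ has rank at most $2^q$, and the third uses Lemma~\ref{L:tensor}. The function $\tr X_\delta\omega^{-s}$ is continuous, concave in $\delta$ and convex in $\omega$, and $\delta$ ranges over a compact convex set. By Sion's minimax theorem \cite{Sion}, we may exchange $\max_\delta$ and $\inf_\omega$. So there is a state $\omega>0$ for which the numbers $a_x=\<\psi_x|\omega^{-s}|\psi_x\>$ satisfy
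\[
\|a\|_\alpha=\max_\delta\sum_x\delta_{xx}^sa_x\le2^{1+s\mu q}\tr\sigma B^{\otimes n}.
\]
Let $g_x$ be the projection of $\psi_x$ onto the eigenspaces of $\omega$ with eigenvalue at least $t_x=(2^ha_x)^\alpha$. If $\psi_x\ne0$, then
\[
\<g_x|\omega^{-1}|g_x\>\le t_x^{s-1}a_x=2^{-h},\qquad\|\psi_x-g_x\|^2\le t_x^sa_x=(2^{sh}a_x)^\alpha.
\]
Thus $g$ is $h$-hidden, and $\|\psi-g\|^2\le\min\{1,(2^{sh}\|a\|_\alpha)^\alpha\}\le2^{sh}\|a\|_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sec}]
An attack is an instrument with outcome $Y$. Adding its Kraus index to $Y$ cannot decrease the leakage and needs no further quantum memory. So we may assume that outcome $y$, of probability $p_y$, leaves a unit vector $\psi^y$ with
\begin{equation}\label{eq:steer}
\psi^y\in\cV^{\otimes n}\otimes\cH_M,\qquad\sum_yp_y\tr_M|\psi^y\>\<\psi^y|=\rho^{\otimes n}.
\end{equation}
The trace distance is the average of the trace distances for the individual outcomes. By Lemmas~\ref{L:hash} and \ref{L:smooth}, its expectation is at most
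\[
2^{1+s(h+\mu q)}(\tr\rho B)^n+\sqrt{2K2^{-h}}.
\]
For the operator of Lemma~\ref{L:one}, \eqref{eq:W} gives $\log\tr\rho B\le-s(C(Q)+\mu Q)+\kappa s^2$ with a constant $\kappa$. The claim follows from $q\le nQ$.
\end{proof}

\section{Proof of Lemma~\ref{L:att}}\label{A:att}

We first show that no strategy can remove the leakage caused by a component of small coherence.

\begin{lemma}\label{L:overlap}
Let $\psi,\phi$ be unit vectors on Alice's system and $M$. Suppose that $\tr_M|\phi\>\<\phi|\le a\delta$ for a number $a$ and an incoherent state $\delta$. For every fixed value of $(\Lambda,F)$, the output obtained from $\psi$ satisfies
\begin{equation}
\frac12\|\rho_{LME'}-\tau_K\otimes\rho_{ME'}\|_1\ge|\<\phi|\psi\>|^2-3(a/K)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\theta:=\sqrt{a/K}\le1$. Apply the Stinespring isometry of $\Lambda$ to $\phi$, and regard the result as a matrix $\Psi$ with columns indexed by $ME'$. Then $\Psi\Psi^\dagger\le a\delta'$, where $\delta'=\Lambda(\delta)$ is incoherent. Hence $\Psi=\sqrt{a\delta'}\,Z$ with $\|Z\|_\infty\le1$. Let $P_l$ be the diagonal projector onto $F^{-1}(l)$, and let $\omega$ be the transpose of $\rho_{ME'}$. The root fidelity between the output obtained from $\phi$ and the state $\tau_K\otimes\rho_{ME'}$ is
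\[
K^{-1/2}\sum_l\|P_l\Psi\sqrt\omega\|_1\le\theta\sum_l\|P_l\sqrt{\delta'}\|_2\|P_lZ\sqrt\omega\|_2\le\theta .
\]
Half the trace norm of the difference is at least one minus the root fidelity \cite{FG}. So some test accepts the output from $\phi$ with probability at least $1-\theta$, and accepts $\tau_K\otimes\rho_{ME'}$ with probability at most $\theta$. Pull this test back to an operator $0\le\Theta\le I$ on the input. Then
\[
|\<\phi|\psi\>|\le|\<\phi|\Theta|\psi\>|+|\<\phi|I-\Theta|\psi\>|\le\<\psi|\Theta|\psi\>^{1/2}+\sqrt\theta .
\]
The test therefore accepts the output from $\psi$ with probability at least $|\<\phi|\psi\>|^2-2\sqrt\theta$. Subtracting $\theta\le\sqrt\theta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:att}]
Let $\{p_y,\sigma_y\}$ be the ensemble. For $m=0,\dots,q$, let $\sigma_{y,m}$ be the unnormalized part of the spectral decomposition of $\sigma_y$ on which $\lceil u\rceil=m$. It has rank at most $2^m$ and satisfies $\sigma_{y,m}\le2^{1-m}I$. Split the rest of $\sigma_y$ into pure states. We obtain an ensemble of $\rho^{\otimes n}$ whose members have rank at most $2^q$. Purifications are unique up to an isometry, so a $q$-qubit attack can output the label of a member and leave its purification in $M$. This attack does not depend on Alice's strategy.

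For the label $(y,m)$, let $\psi$ be the purification. Let $P$ project onto the basis vectors with $-\log\<x|\sigma_y|x\>\le m+\log K-\gamma$, so that $\tr P\le2^{m-\gamma}K$. Put $t_{y,m}=\tr P\sigma_{y,m}$ and $\eta=2^{-\gamma/5}$. If $t_{y,m}\ge\eta$, the vector $\phi=P\psi/\|P\psi\|$ satisfies
\[
\tr_M|\phi\>\<\phi|=\frac{P\sigma_{y,m}P}{t_{y,m}}\le2K\eta^4\frac P{\tr P},\qquad|\<\phi|\psi\>|^2=\frac{t_{y,m}}{\tr\sigma_{y,m}}.
\]
By Lemma~\ref{L:overlap}, the trace distance for this label is at least $t_{y,m}/\tr\sigma_{y,m}-4\eta$. The label has probability $p_y\tr\sigma_{y,m}$. Labels with $t_{y,m}<\eta$ contribute at most $(q+1)\eta$ to $\sum_{y,m}p_yt_{y,m}$. So the leakage of every strategy is at least $\sum_{y,m}p_yt_{y,m}-(q+5)\eta$. Finally,
\[
\sum_{y,m}p_yt_{y,m}=\PP\{u\le q,\ v\le\lceil u\rceil+\log K-\gamma\}\ge\PP\{u\le q,\ w\le\log K-\gamma\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{T:second}}\label{A:second}

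Differentiability follows from convexity at $Q=0$, from Lemma~\ref{L:diff} on $(0,Q_*)$, and from Theorem~\ref{T:thr} for $Q>Q_*$. A coherent state of full rank has $Q_*>0$. Let $-\mu_-$ and $-\mu_+$ be the left and right derivatives of $C$ at $Q$, with $\mu_-:=\mu_+$ if $Q=0$. In both cases of the theorem, $r_\epsilon$ is the $\epsilon$-quantile of
\[
G:=G_w+\max\{\mu_-G_u,\mu_+G_u\}.
\]
The support of $G$ is an interval, possibly a point. Hence $\PP\{G\le r\}<\epsilon$ for $r<r_\epsilon$, and $\PP\{G<r\}>\epsilon$ for $r>r_\epsilon$. With $q=\lfloor nQ\rfloor$, it therefore suffices to prove the following for every real $r$:
\begin{align}
\log K_n\le nC(Q)+r\sqrt n\ &\Longrightarrow\ \limsup_{n\to\infty}\varepsilon_n^*(K_n,q)\le\PP\{G\le r\},\label{eq:dir}\\
\log K_n\ge nC(Q)+r\sqrt n\ &\Longrightarrow\ \liminf_{n\to\infty}\varepsilon_n(K_n,q)\ge\PP\{G<r\}.\label{eq:conv}
\end{align}

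\begin{proof}[Proof of \eqref{eq:dir}]
Fix $\eta>0$, and put $h=nC(Q)+(r+\eta)\sqrt n$ and $r'=r+2\eta$. Then $K_n2^{-h}\to0$. We bound the limit superior by $\PP\{G\le r'\}$, and the claim follows as $\eta\to0$.

\emph{The case $Q>Q_*$.} Let Eve keep the whole purification $\psi=\sum_k\sqrt{\pi_k}|e_k\>|k\>$ of $\rho^{\otimes n}$. Let $g$ consist of the components $(x,k)$ of $\psi$ with $w\ge h$, that is, with $\pi_k\ge2^h\<x|\rho^{\otimes n}|x\>$. For $\omega=\sum_k\pi_k|k\>\<k|$ we get $\<g_x|\omega^{-1}|g_x\>=\sum_{k:\,w\ge h}|\<x|e_k\>|^2\le2^{-h}$. Moreover $\|\psi-g\|^2=\PP\{w<h\}$. The law of $w$ is the same for $\rho$ and for its block ensemble, and $G=G_w$. Lemma~\ref{L:hash} and the central limit theorem give the bound.

In the other two cases $\rho$ has full rank. For a single-copy operator $X$, let $X^{(n)}$ be the sum of its copies on the $n$ systems. For a slope $\mu$ at $Q$ with operator $W_\mu$ as in \eqref{eq:W}, let $\Pi_\mu$ be the spectral projector
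\[
\Pi_\mu:=\{W_\mu^{(n)}>n\tr\rho W_\mu+r'\sqrt n\}.
\]
By Lemmas~\ref{L:one} and \ref{L:smooth}, every vector of norm at most 1 in the range of $\Pi_\mu\otimes I_M$ has squared distance at most $2^{1+n\beta(s)-s\eta\sqrt n}$ from an $h$-hidden vector. Since $\beta(s)=o(s^2)$, we can let $s\sqrt n\to\infty$ so slowly that $n\beta(s)\to0$. The distance then tends to zero, uniformly in the vector.

\emph{The case $Q<Q_*$.} Take $\mu=-C'(Q)$, and approximate $\Pi_\mu\psi^y$ by an $h$-hidden vector for each $\psi^y$ in \eqref{eq:steer}. Lemma~\ref{L:hash} gives
\[
\varepsilon_n^*(K_n,q)\le\tr\rho^{\otimes n}(I-\Pi_\mu)+o(1).
\]
Averaging the first two moments in Lemma~\ref{L:stat} over an optimal ensemble shows that $\Var_\rho W_\mu=\Var(w+\mu u)=V(Q)$. In particular, $V(Q)$ is the same for all optimal ensembles. The central limit theorem gives the bound.

\emph{The case $Q=Q_*$.} Both $0$ and $\mu_*$ are slopes, and the block ensemble is optimal. The operator $N=-\bigoplus_b\log\rho^{(b)}$ commutes with $\rho$ and has mean $Q_*$. Let $P=\{N^{(n)}\le nQ_*\}$, and write
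\[
\psi^y=\Pi_0P\psi^y+\Pi_{\mu_*}(I-P)\psi^y+J\psi^y,\qquad J:=(I-\Pi_0)P+(I-\Pi_{\mu_*})(I-P).
\]
The sum of the first two terms is uniformly $o(1)$-close to an $(h-2)$-hidden vector. Since $P$ commutes with $\rho^{\otimes n}$, Lemma~\ref{L:hash} bounds the leakage, up to $o(1)$, by
\[
\tr J\rho^{\otimes n}J^\dagger=\tr(I-\Pi_0)P\rho^{\otimes n}+\tr(I-\Pi_{\mu_*})(I-P)\rho^{\otimes n}.
\]
Each term is the probability of an event for a sum of $n$ independent pairs, obtained by measuring first $N$ and then $W_\mu$ on $\rho$. The measurement of $N$ leaves $\rho$ unchanged on average, so the second outcome has the law of $W_\mu$ in $\rho$. By Lemma~\ref{L:stat} and \eqref{eq:T}, the mixed moment is
\[
\tr\rho NW_\mu=-\sum_bt_b\tr\Big[\sqrt{\rho^{(b)}}\,(\log\rho^{(b)})\,T(\rho^{(b)})\Big]=\E[u(w+\mu u)].
\]
Thus the pair has the means and covariances of $(u,w+\mu u)$. By the bivariate central limit theorem, the limit superior of the leakage is at most
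\[
\PP\{G_u\le0,\ G_w\le r'\}+\PP\{G_u\ge0,\ G_w+\mu_*G_u\le r'\}.
\]
As $\rho$ is coherent and has full rank, some block has two distinct positive eigenvalues. So $\PP\{G_u=0\}=0$, and the sum equals $\PP\{G\le r'\}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:conv}]
By Lemma~\ref{L:att} with $\gamma=n^{1/4}$, it suffices to find ensembles of $\rho^{\otimes n}$ for which $\PP\{u\le q\}\to1$ and $(w-nC(Q))/\sqrt n$ converges in law to $G$. If $Q=0$ or $Q>Q_*$, the product of the fixed ensemble has these properties.

Let $0<Q\le Q_*$. By convexity and Theorem~\ref{T:thr}, $C$ is strictly decreasing on $[0,Q_*]$. So the fixed ensemble has average entropy exactly $Q$. Put $n_2=\lceil n^{3/4}\rceil$ and $n_1=n-n_2$. On the first $n_1$ copies take the product ensemble, with label $y_1$, basis index $x_1$ and variables $u_1,w_1$. Split each member into its normalized spectral parts according to $m=\lceil u_1\rceil$, which takes $O(n)$ values. Given $m$, take on the other $n_2$ copies the product of an optimal ensemble for
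\[
Q_m:=\max\{0,\ (q-m-n^{2/5})/n_2\},
\]
with variables $u_2,w_2$. The result is an ensemble of $\rho^{\otimes n}$. By Bayes' rule, its variables are
\[
u=u_1+\log\PP(m|y_1)+u_2\le m+u_2,\qquad w=w_1+w_2-\log\PP(m|y_1,x_1).
\]
The term $-\log\PP(m|y_1,x_1)$ is nonnegative and has mean $O(\log n)$.

Put $\xi=u_1-n_1Q$, which is of order $\sqrt n$ in probability. With probability tending to one we have $Q_m>0$, and then $n_2(Q-Q_m)=\xi+O(n^{2/5})$. In particular $Q_m\to Q$ in probability. Given the variables of the first $n_1$ copies, $u_2$ has mean at most $n_2Q_m$, and $w_2$ has mean $n_2C(Q_m)$. Both have variance $O(n^{3/4})$, uniformly in $m$. Chebyshev's inequality gives $\PP\{u_2\le n_2Q_m+n^{2/5}\}\to1$, and hence $\PP\{u\le q\}\to1$. By the definition of the one-sided derivatives, we also have
\[
w-nC(Q)=\big(w_1-n_1C(Q)\big)+\max\{\mu_-\xi,\mu_+\xi\}+o(\sqrt n)\quad\text{in probability}.
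\]
The central limit theorem for $(u_1,w_1)$ completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{C:qubit}}\label{A:qubit}

By continuity we may assume $0<Q<S(\rho)$. We use natural logarithms in this proof, and write $\mathsf X,\mathsf Z$ for the Pauli matrices. After a diagonal unitary, $\rho$ has Bloch vector $(c,0,c')$ with $|c'|<\zeta$. So it is a mixture of the states $\rho_\pm$ with Bloch vectors $(c,0,\pm\zeta)$. Both have entropy $Q$, and this ensemble attains the stated value.

To prove optimality, put
\[
\theta_0=\artanh\zeta,\qquad\nu=\frac{c\,\theta_0}\zeta,\qquad\lambda=\frac{r\,\theta_0}{\zeta\artanh r}.
\]
Here $0<\lambda<1$, because $(\artanh t)/t$ increases and $0<\zeta<r<1$. We claim that $\rho_\pm$ minimize $S(\sigma^\dg)-\lambda S(\sigma)-\nu\tr\sigma\mathsf X$. We have $S(\sigma^\dg)=\inf_\theta[\ln(2\cosh\theta)-\theta\tr\sigma\mathsf Z]$. By the Gibbs variational principle, the minimum over $\sigma$ is therefore the infimum of the even function
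\[
\chi(\theta)=\ln(2\cosh\theta)-\lambda\ln(2\cosh\vartheta),\qquad\vartheta:=\sqrt{\theta^2+\nu^2}/\lambda>|\theta| .
\]
For $\theta>0$, the sign of $\chi'(\theta)$ is that of $D(\theta)=\lambda\vartheta\coth\vartheta-\theta\coth\theta$. At $\theta_0$ we have $\vartheta=\artanh r$, so $D(\theta_0)=0$. The power series of $\artanh$ gives
\[
(t\coth t)'=j(t)\tanh t,\qquad j(t):=\sum_{k\ge1}\frac2{4k^2-1}\tanh^{2k-2}t,
\]
and $j$ is strictly increasing for $t>0$. At any positive zero of $D$ we obtain $D'(\theta)=[j(\vartheta)-j(\theta)]\tanh\theta>0$. So $\theta_0$ is the only positive zero, and $\pm\theta_0$ minimize $\chi$. The corresponding Gibbs states are proportional to $\exp[(\nu\mathsf X\pm\theta_0\mathsf Z)/\lambda]$ and equal $\rho_\pm$. This proves the claim.

Averaging the claim over any ensemble of $\rho$ gives, with $\mu=1-\lambda$,
\[
\sum_jp_j\big[\Cr(\rho_j)+\mu S(\rho_j)\big]\ge\Cr(\rho_+)+\mu Q .
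\]
Hence $C(Q)=\Cr(\rho_+)$, the number $\mu$ is a slope at $Q$, and \eqref{eq:W} holds with $W$ equal to $\nu\mathsf X$ plus a constant. By Lemma~\ref{L:stat}, $V(Q)=\Var_\rho W=\nu^2(1-c^2)$. Conversion to base 2 gives the stated formulas. \hfill$\Box$

\section{Relation with earlier work}\label{A:rel}

The model of incoherent strategies and the two extreme rates are due to Hayashi and Zhu \cite{HZ}. They proposed to treat collective measurements through additivity of a R\'enyi coherence of formation. We neither prove nor use that property. For $Q>Q_*$, the direct parts of our theorems follow from results against an unrestricted Eve \cite{HZ,SGC,RT}, up to the precise universality condition on the hash functions. The main new range is $0<Q\le Q_*$, together with the second-order term at $Q=0$.

The closest security proofs against an Eve with limited memory are those of Damg{\aa}rd et al.\ \cite{DFRSS} and Winter \cite{Winter}. Winter used King's multiplicativity theorem \cite{King} to bound the smooth min-entropy after any collective measurement by an unconstrained minimum output entropy. In our setting this quantity is the least coherence of a pure state in $\cV$, which is zero for states of full rank. He obtained the constrained quantity under an additivity conjecture. A strong converse for entanglement dilution was recently proved in \cite{EC}. For maximally correlated states, whose entanglement cost is a coherence of formation \cite{WY}, it is a close counterpart of the first-order statement at $Q=0$.

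Single-letter trade-offs between classical and quantum resources are known for visible compression \cite{HJW} and for Hadamard channels \cite{BHTW}, and source coding with a quantum helper was studied in \cite{HW}. Those works concern the rates at which a cooperative protocol succeeds. Security requires a bound on attacks that succeed even with small probability.

Several of our tools are borrowed. Supporting operators of convex roofs appear in \cite{AB}. Deriving strong converses from functional inequalities that tensorize follows \cite{LCCV}; see \cite{BSW} for quantum Brascamp--Lieb inequalities. The use of the Lieb--Thirring inequality in Lemma~\ref{L:tensor} is King's. Lemma~\ref{L:hash} is a variant of the leftover hashing lemma \cite{Renner}, and the idea of applying it to a Hermitian operator that need not be positive comes from Regula and Tomamichel \cite{RT}. Adapting a code to the observed fluctuation of the source, as our attack does, is familiar from lossy compression \cite{IK}. The new ingredient is the family of inequalities \eqref{eq:adm}. It charges $\mu\le1$ bits for each stored qubit, and by Lemma~\ref{L:stat} it is exact to second order for states of full rank.

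\end{document}
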